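# Tight Noise Complexity of Gradient Tracking over Semi-Decentralized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

PISCO (Wang and Chi, 2023) runs stochastic gradient tracking with $T_o$ local updates. Each round ends with a server average with probability $p$, and with a gossip step $W$ otherwise. We determine its worst-case round complexity on smooth nonconvex problems in the noise-dominated regime. For every nontrivial pair $(W,p)$ and every $T_o\ge1$, it is
$$\Theta\left(\frac{L\Delta\sigma^2}{nT_o\epsilon^4}+\rho(W,p)\,\frac{L\Delta\sigma}{\epsilon^3}\right),$$
with absolute constants and an explicit coefficient $\rho$. The lower bound uses identical data on all agents, and holds for the best iterate and for decaying step sizes. The coefficient does not depend on $T_o$, so the speedup from local updates saturates. It is also not monotone in $p$. On a path of $n$ agents it rises from $n^{1/2}$ without a server to $n^{3/2}$ at $p=n^{-2}$, and returns to $n^{1/2}$ only at $p=n^{-2/3}$.

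## 1 Introduction

Suppose that $n$ agents seek a stationary point of
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\frac1{|\mathcal D_i|}\sum_{z\in\mathcal D_i}\ell(x;z),\qquad x\in\mathbb R^d,\tag{1}$$
where the dataset $\mathcal D_i$ is private to agent $i$. In a semi-decentralized network the agents usually gossip with their neighbors, and occasionally average through a server.

Wang and Chi [WC23] proposed PISCO for this setting. Let $L$ be the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the variance of a mini-batch gradient, and $\lambda_w$ the mixing rate of $W$. The two leading terms in their bound on the number of rounds are
$$\frac{L\Delta\sigma^2}{nT_o\epsilon^4}+\frac{1}{\lambda_p^2}\cdot\frac{L\Delta\sigma}{\epsilon^3},\qquad\lambda_p=\lambda_w+p(1-\lambda_w).\tag{2}$$
The first term is the statistical cost [ACD+23]. The second carries the effect of the network and dominates when $T_o$ is large. It decreases with $p$, which motivates the choice $p\asymp\sqrt{\lambda_w}$ for poorly connected networks, or $p\asymp1/n$ on a path.

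We ask how far the second term can be improved. The answer depends on an effect that $\lambda_p$ does not record. A gossip round passes sampling noise to the tracking correction through $I-W$, which nearly removes the slowly mixing components. A server round passes it through $I-J$, where $J$ is the averaging matrix, and these components survive. The noise of one mini-batch is then frozen in the correction, and pushes the agents apart for many rounds.

### 1.1 Our contributions

1. **The exact complexity on every network.** We prove matching bounds in which $\lambda_p^{-2}$ is replaced by an explicit coefficient $\rho(W,p)$ (Theorems 1 and 2, Corollary 1). The matrix $W$ may be nonsymmetric and its graph may be disconnected.

2. **The limit of improvement.** Over all matrices with a given mixing rate, $\lambda_p^{-2}$ improves to $\lambda_p^{-3/2}$ and no further. Over positive semidefinite (PSD) matrices the exact worst case is $\lambda_p^{-1/2}+p\lambda_p^{-2}$ (Corollary 2).

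3. **The range in which the server amplifies noise.** On a path this range is $n^{-3}\ll p\ll n^{-2/3}$. Tuned PISCO with $p=1/n$ can need $\Omega(n^{1/4})$ times as many rounds as with no server, already for $T_o=1$. With $p=n^{-2}$ the factor can be $\Omega(n)$ (Corollary 3).

| Result | Server | Local updates | Coefficient of $L\Delta\sigma/\epsilon^3$ |
|---|---|---|---|
| Gradient tracking [KLS21] | no | no | $\tilde O(\lambda_w^{-1/2})$ for PSD $W$ |
| Periodical GT [LLKS23] | no | yes | $O(\lambda_w^{-2})$ |
| PISCO [WC23] | w.p. $p$ | yes | $O(\lambda_p^{-2})$ |
| **PISCO, this paper** | w.p. $p$ | yes | $\Theta(\rho(W,p))$ for each $W$ and $p$ |

*Table 1: The second term of the nonconvex round complexity.*

### 1.2 Related works

**Noise in gradient tracking.** Refined upper bounds for static networks appear in [KLS21, AY22]. Liu et al. [LLKS23] observed that a correction built from one mini-batch does not benefit from local updates, and supported this with upper bounds and experiments.

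The closest work is by Alghunaim, Cai and Sayed [ACS26]. They treat strongly convex problems with a static matrix, a constant step size and no local updates. They write the disagreement as an exact convolution, bound it by an average over the spectrum, and prove matching lower bounds on a particular family of matrices. Lemma 1 extends their convolution to random server rounds. Our example for $\lambda_p^{-3/2}$ replicates their two-agent matrix.

**Lower bounds.** The piecewise quadratic function that turns disagreement into bias comes from the analysis of local SGD [WPS+20, GYM22], and such costs are also used in [ACS26]. Instances adapted to the step sizes appear in [DS20], and slow escape from a stationary point in [DJL+17]. Lower bounds for broad classes of decentralized methods [LD21, YHC+22] have no $\epsilon^{-3}$ term, because gradient accumulation with repeated gossip avoids it. Our lower bound concerns PISCO itself.

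**Semi-decentralized learning.** Periodic server access without tracking is studied in [CYZ+21, GSHG22]. Those works and [WC23] give upper bounds that improve as the server becomes more available. We are not aware of an earlier lower bound on the noise term of PISCO.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|A\|_\infty$ for the largest absolute row sum of $A$. The vectors $e_i$ form the standard basis of $\mathbb R^n$, and $J=\frac1n\mathbf 1\mathbf 1^\top$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only, and $c,c'$ denote sufficiently small positive absolute constants.

## 2 Preliminaries

### 2.1 Mixing matrices

Let $W$ be nonnegative and doubly stochastic. Put $\lambda=\|W-J\|$ and $\lambda_w=1-\lambda^2$, so that $1-\lambda_p=(1-p)\lambda^2$. Round $k$ uses $W_k=J$ with probability $p$ and $W_k=W$ otherwise. These choices, which we call *coins*, are independent of each other and of the samples.

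### 2.2 The PISCO algorithm

Let $T=T_o+1\ge2$. The columns of $X^k\in\mathbb R^{d\times n}$ are the local models, $\bar x^k$ is their mean, and $X^0=x^0\mathbf 1^\top$. In round $k$ the agents draw stochastic gradients $G^{k,t}$ at the points $X^{k,t}$ for $0\le t<T$, starting from $X^{k,0}=X^k$. For any such family, write $\tilde G^k=\frac1T\sum_tG^{k,t}$.

Let $Y^k$ be the tracker of [WC23] and let $C^k=Y^k-G^{k,0}$ be the correction. Their Algorithm 1 then reads $C^0=0$ and
$$\begin{aligned}X^{k,t+1}&=X^{k,t}-\tfrac{\beta_k}{T}(C^k+G^{k,t}),\\X^{k+1}&=\big(X^k-\gamma_k(C^k+\tilde G^k)\big)W_k,\\C^{k+1}&=(C^k+G^{k+1,0})W_k-G^{k+1,0}.\end{aligned}\tag{3}$$
In terms of their step sizes, $\beta_k=T\eta_l$ and $\gamma_k=T\eta_c\eta_l$. We allow both to vary with $k$. Note that $C^kJ=0$ for all $k$.

## 3 The Noise Coefficient

Let $\tau$ satisfy $\Pr(\tau\ge m)=(1-p)^m$ for $m\ge0$, with $\tau=\infty$ if $p=0$. It represents the number of gossip rounds since the last server round. Set
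$$P_m=W^m-J,\qquad Q_m=(I-W)W^m=P_m-P_{m+1},$$
$$\alpha_{i,m}=m\|P_me_i\|\,1\{\tau=m\}+m\|Q_me_i\|\,1\{\tau>m\}.$$
The number $\alpha_{i,m}$ measures how far agent $i$ is displaced by noise that entered the correction $m$ rounds ago. Its first term is the noise frozen by the server.

**Definition 1 (Noise coefficient).** For $M\ge0$ let
$$\rho_M=\frac1n\sum_{i=1}^n\mathbb E\Big(\sum_{m=1}^M\alpha_{i,m}^2\Big)^{1/2},\qquad r_M=\Big(\frac1n\sum_{i=1}^n\sum_{m>M}\mathbb E\,\alpha_{i,m}^2\Big)^{1/2}.$$
The noise coefficient is $\rho=\rho(W,p)=\lim_{M\to\infty}\rho_M$.

With $\hat\rho_M=\rho_M+r_M$, the triangle and Jensen inequalities give
$$\rho_M\le\rho\le\hat\rho_M\le\sqrt2\,r_0,\qquad\rho\le r_0.$$
Two further quantities determine when our bounds apply:
$$\Lambda_M=\sum_{m=1}^M\big(1+m\|Q_m\|_\infty\big)\in[M,3M^2],\qquad\chi=\begin{cases}\lambda_p^{-1}&\text{if $W$ is symmetric PSD},\\\lambda_p^{-2}&\text{otherwise.}\end{cases}$$
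All of these depend on $W$ and $p$ only.

## 4 Theoretical Guarantees

### 4.1 Assumptions

**Assumption 1 (Network).** $0<\lambda_p<1$.

This excludes networks that do not contract ($p=0$ and $\lambda=1$) and networks that always average exactly ($p=1$ or $W=J$).

**Assumption 2 (Objectives).** Each $f_i$ is $L$-smooth, $f(x^0)-\inf f\le\Delta$, and
$$\zeta^2:=\frac1n\sum_i\|\nabla f_i(x^0)-\nabla f(x^0)\|^2\le L\Delta.$$

The last condition concerns the starting point only, and can always be met by enlarging $\Delta$.

**Assumption 3 (Sampling).** Mini-batches consist of $b$ independent draws and are independent across agents and steps. Each mini-batch gradient is unbiased and has variance at most $\sigma^2$.

Thus our $\sigma^2$ is the $\sigma^2/b$ of [WC23].

**Definition 2 (Round complexity).** A deterministic schedule is *admissible* if
$$4/L\ge\gamma_0\ge\gamma_1\ge\dots>0\qquad\text{and}\qquad0<\beta_k\le1/L\ \text{ for all }k.$$
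Let $K^\star$ be the least $K$ for which some admissible schedule gives $\min_{k<K}\mathbb E\|\nabla f(\bar x^k)\|^2\le\epsilon^2$ on every instance satisfying Assumptions 2 and 3.

All step sizes allowed by [WC23, Theorem 1] are admissible.

### 4.2 Complexity analysis of PISCO

Assumption 1 is in force from now on. We begin with the lower bound, proved in Appendix B.

**Theorem 1 (Lower bound).** Let $M\ge1$ and $0<\epsilon\le c\min\{\sqrt{L\Delta},\ \sigma\rho_1/\Lambda_M\}$. For every admissible schedule there is an instance satisfying Assumptions 2 and 3, with $d=2$ and identical datasets, such that
$$\mathbb E\|\nabla f(\bar x^k)\|^2>\epsilon^2\qquad\text{for all }k\le c'\left(\frac{L\Delta\sigma^2}{nT\epsilon^4}+\rho_M\frac{L\Delta\sigma}{\epsilon^3}\right).$$
The instance depends on the schedule only through its starting point. One instance serves all schedules with constant $\gamma_k$.

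Constant step sizes attain this bound. The proof is in Appendix C.

**Theorem 2 (Convergence rate).** Suppose that Assumptions 2 and 3 hold. Let $M\ge0$ and $A_M=(\chi+M)r_0^2/\hat\rho_M^2$. If the step sizes are constant, with $\gamma\le c/(LA_M)$ and $\beta\le\gamma\lambda_p\min\{1,\hat\rho_M\}$, then for every $K\ge1$,
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(\bar x^k)\|^2\lesssim\frac{\Delta}{\gamma K}+\frac{L\gamma\sigma^2}{nT}+L^2\gamma^2\sigma^2\hat\rho_M^2.\tag{4}$$
Consequently, for $\epsilon^2\le L\Delta$,
$$K^\star\lesssim\frac{L\Delta\sigma^2}{nT\epsilon^4}+\hat\rho_M\frac{L\Delta\sigma}{\epsilon^3}+A_M\frac{L\Delta}{\epsilon^2}.\tag{5}$$

For $M=0$ we have $\hat\rho_0=r_0$ and $A_0=\chi$. For large $M$ the two theorems meet. The corollaries are proved in Appendix D.

**Corollary 1 (Exact round complexity).** There is an $\epsilon_0>0$, depending only on $W$ and $p$, such that for all $T_o\ge1$ and $0<\epsilon\le\epsilon_0\min\{\sigma,\sqrt{L\Delta}\}$,
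$$K^\star\asymp\frac{L\Delta\sigma^2}{nT_o\epsilon^4}+\rho\,\frac{L\Delta\sigma}{\epsilon^3}.$$

**Remark 1 (Local updates).** The speedup from local updates ends at $T_o\asymp\sigma/(n\rho\epsilon)$. Remark 1 of [WC23] notes that the second term of (2) lacks the factor $T_o^{-1/2}$ of $K$-GT [LLKS23]. Corollary 1 shows that this is a property of the algorithm. Spending the same samples on larger batches with one local update keeps the order of the first term and divides the second by order $\sqrt{T_o}$.

**Remark 2 (Scope).** Theorem 1 does not cover adaptive or non-monotone $\gamma_k$, or steps outside the admissible range. We do not claim that the noise-free last term of (5) is tight.

## 5 Examples

**Corollary 2 (Worst case for a given mixing rate).** Let $n$ be even, and fix $\lambda_w$ and $p$ with $0<\lambda_p\le1/4$. Taking suprema over matrices with mixing rate $\lambda_w$,
$$\sup_W\rho\asymp\lambda_p^{-3/2},\qquad\sup_{W\text{ symmetric PSD}}\rho\asymp\lambda_p^{-1/2}+\frac p{\lambda_p^2}.$$

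The PSD worst case is $\lambda_w^{-1/2}$ at $p=0$ and peaks at $\lambda_w^{-1}$ when $p\asymp\lambda_w$. The choice $p\asymp\sqrt{\lambda_w}$ only brings it back to its value without a server.

We next turn to the path, the example discussed in [WC23, Remark 4].

**Corollary 3 (The path).** Let $W=I-\frac14\mathcal L$, where $\mathcal L$ is the Laplacian of the path on $n\ge2$ vertices, and let $p\le1/2$. Then
$$\rho\asymp\begin{cases}n^{1/2},&0\le p\le n^{-3},\\p\,n^{7/2},&n^{-3}\le p\le n^{-2},\\p^{-3/4},&n^{-2}\le p\le1/2.\end{cases}$$
Moreover, suppose that $\epsilon^2\le cL\Delta$ and
$$\max\big\{n^{3/2},\ c^{-1}\min\{1/p,n^2\}\big\}\le\sigma/\epsilon\le Tn^{3/2}.$$
Then, with step sizes tuned separately for each server probability,
$$K^\star(p)\gtrsim\frac{\rho}{\sqrt n}\,K^\star(0).$$

For large $n$, the choice $T_o=1$, $\sigma/\epsilon=n^{3/2}$ and $p=1/n$ gives a ratio of at least order $n^{1/4}$. The choice $T_o\ge c^{-1}\sqrt n$, $\sigma/\epsilon=c^{-1}n^2$ and $p=n^{-2}$ gives at least order $n$.

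**Remark 3 (Why a first moment is needed).** Analyses through the mean squared consensus error are governed by $r_0$ at best. On the path with $p=n^{-3}$, the estimates in Appendix D give $r_0\gtrsim n$, whereas $\rho\asymp\sqrt n$. Rare server rounds cause short bursts of disagreement, and a second moment overstates their effect.

## 6 Conclusions

In the noise-dominated regime, the network enters the complexity of PISCO through one number, the mean absolute disagreement $\rho(W,p)$ caused by sampling noise. This number shows exactly how far (2) can be improved. It also shows that the expected mixing rate is an unreliable guide to the choice of $p$. The best rate under non-monotone schedules, which can pause and imitate repeated gossip, is not determined here.

## A Technical Lemmas

Let $\nabla F(X)$ have columns $\nabla f_i(Xe_i)$, and write $G^{k,t}=\nabla F(X^{k,t})+\Xi^{k,t}$. Let $\mathcal F_s$ be generated by all the coins and by the samples of the rounds before $s$.

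Extend the coins independently to negative times, and let $\tau_k$ be the number of consecutive gossip rounds immediately before round $k$. Then $\tau_k$ has the law of $\tau$. When we work at round $k$, we evaluate $\alpha_{i,m}$ at $\tau=\tau_k$.

### A.1 Useful inequalities

**Proposition 1.**

1. A linear form $Z$ in independent uniform signs satisfies $\mathbb E|Z|\ge(\mathbb EZ^2/3)^{1/2}$.
2. For $x_j\ge0$, $\ \sum_{m\ge1}\big(\sum_{j\ge m}x_j\big)^2\le4\sum_{j\ge1}j^2x_j^2$.
3. For $m\ge1$, $\|P_m\|\le\lambda^m$ and $\|Q_m\|\le2\lambda^m$. If $W$ is symmetric PSD, then $m\|Q_m\|\le\lambda^{m/2}$.

*Proof.* Part 1 follows from Hölder's inequality and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Part 2 is the dual Hardy inequality [HLP52, Theorem 331]. For part 3, use $P_m=P_1^m$ and $Q_m=(I-W)P_m$. In the PSD case, an eigenvalue $\omega\in[0,\lambda]$ satisfies $m(1-\omega)\omega^{m/2}\le\sup_{x\ge0}xe^{-x/2}\le1$. ∎

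We also use $\sum_{m\ge0}m^j(1-\lambda_p)^{m/4}\lesssim\lambda_p^{-j-1}$ for $j=0,1,2$. Since $\mathbb E\alpha_{i,m}^2\le4m^2(1-\lambda_p)^m$, it gives
$$r_0\lesssim\lambda_p^{-3/2},\qquad r_M\to0\ \text{ as }M\to\infty.\tag{6}$$

### A.2 An exact formula for the consensus error

Let $U=(U^{s,t})$ be a family of $d\times n$ matrices. For $1\le m\le k$, put $s=k-m$ and $\Gamma_{s,k}=\gamma_s+\dots+\gamma_{k-1}$, and define
$$\mathcal R^k_m[U]=1\{s\ge1\}\,\Gamma_{s,k}\,U^{s,0}\big(P_m1\{\tau_k=m\}+Q_m1\{\tau_k>m\}\big)-\gamma_s\tilde U^sP_m1\{\tau_k\ge m\}.$$
Write $\mathcal R^k[U]=\sum_{m=1}^k\mathcal R^k_m[U]$. This is linear in $U$.

**Lemma 1 (Consensus error).** $X^k(I-J)=\mathcal R^k[G]$.

*Proof.* Unrolling (3) gives
$$C^r=\sum_{s=1}^rG^{s,0}(W_{s-1}-I)W_s\cdots W_{r-1},\qquad X^k(I-J)=-\sum_{r<k}\gamma_r(C^r+\tilde G^r)W_r\cdots W_{k-1}(I-J).\tag{7}$$
Substitute the first identity into the second and exchange the sums. With $s=k-m$ we have $W_s\cdots W_{k-1}(I-J)=P_m1\{\tau_k\ge m\}$. Finally, $(I-W_{s-1})P_m$ equals $P_m$ if $\tau_k=m$, and equals $Q_m$ if $\tau_k>m$. ∎

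### A.3 The response to noise

**Lemma 2 (Noise response).** Let $I\subseteq\{1,\dots,k-s_0\}$ with $s_0\ge0$, and let
$$V=\mathbb E\Big[\Big\|\sum_{m\in I}\mathcal R^k_m[\Xi]e_i\Big\|^2\,\Big|\,\mathcal F_{s_0}\Big].$$

(a) If $\gamma_k\equiv\gamma$, then $V\le\gamma^2\sigma^2\sum_{m\in I}\hat\alpha_{i,m}^2$, where $\hat\alpha_{i,m}^2=2\alpha_{i,m}^2+\|P_me_i\|^21\{\tau_k\ge m\}$. Moreover, for every $M\ge0$,
$$\sum_{m>M}\hat\alpha_{i,m}^2\le6\sum_{m>M}\alpha_{i,m}^2.$$

(b) If $s_0\ge1$, the schedule is admissible, and every noise column has conditional variance exactly $\sigma^2$, then $V\ge\frac12\gamma_{k-1}^2\sigma^2\sum_{m\in I}\alpha_{i,m}^2$.

*Proof.* With $s=k-m$, we can write
$$\mathcal R^k_m[\Xi]e_i=\Xi^{s,0}(a-a')-\sum_{t\ge1}\Xi^{s,t}a',\qquad a'=\frac{\gamma_s}TP_me_i\,1\{\tau_k\ge m\}.$$
Here $a$ is determined by the coins and $\|a\|=1\{s\ge1\}\Gamma_{s,k}\alpha_{i,m}/m$.

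Distinct noise columns are conditionally orthogonal. Hence lag $m$ contributes at most $\sigma^2\big(\|a-a'\|^2+(T-1)\|a'\|^2\big)$ to $V$, with equality in case (b). Since $T\ge2$, the bracket lies between $\frac12\|a\|^2$ and $2\|a\|^2+T^2\|a'\|^2$. Together with $\Gamma_{s,k}\ge m\gamma_{k-1}$, this proves both bounds on $V$.

For $m\le\tau_k$ we have $P_m=\sum_{m\le j<\tau_k}Q_j+P_{\tau_k}$. If $\tau_k=\infty$, then $p=0$ and $\lambda<1$, and the last term is zero. Thus
$$\|P_me_i\|\,1\{\tau_k\ge m\}\le\sum_{j\ge m}\alpha_{i,j}/j.$$
Proposition 1(2) with $x_j=1\{j>M\}\alpha_{i,j}/j$ gives the remaining claim. ∎

## B Proof of Theorem 1

Put $\mu=L/8$, so that $\mu\gamma_k\le\frac12$ and $\mu\beta_k\le\frac18$. Write $x=(u,v)$ and take
$$\ell(x;z)=h(u)+\phi(v)+\sigma\sqrt b\,zu,\qquad h(u)=\frac\mu2\big(u^2+\theta u|u|\big),\qquad\theta\in\{0,\tfrac12\}.$$
Half of each dataset has $z=1$ and half has $z=-1$. The first coordinate starts at $-\sqrt{\Delta/\mu}$, where $h\le\Delta/2$. The function $\phi$ is chosen in Section B.2.

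The noise acts on $u$ alone and has variance exactly $\sigma^2$. The two coordinates evolve independently. We have $h'(u)=\mu(u+\theta|u|)$, so $\frac12\mu|u|\le|h'(u)|\le\frac32\mu|u|$.

### B.1 Large steps keep the gradient large

Let $u^{k,t}$ and $\xi^{k,t}$ be the first rows of $X^{k,t}$ and $\Xi^{k,t}$. Bars denote averages over agents.

**Lemma 3 (Noise floor).** For all $k\ge1$ and $M\ge1$:

(a) If $\theta=0$, then $\mathbb E(\bar u^k)^2\ge\min\Big\{\dfrac\Delta\mu,\ \dfrac{\gamma_{k-1}\sigma^2}{4\mu nT}\Big\}$.

(b) If $\theta=\frac12$, then $-\mathbb E\bar u^k\gtrsim\min\Big\{\sqrt{\dfrac\Delta\mu},\ \dfrac{\sigma\rho_1}{\mu\Lambda_M},\ \gamma_{k-1}\sigma\rho_M\Big\}$.

*Proof.* Let $q_k=1-\mu\beta_k/T$. Average (3) over agents and unroll the local steps:
$$\bar u^{k+1}=\Big(1-\frac{\gamma_k}{\beta_k}(1-q_k^T)\Big)\bar u^k-\frac{\gamma_k}T\sum_{t<T}q_k^{T-1-t}\Big(\frac{\theta\mu}n\|u^{k,t}\|_1+\bar\xi^{k,t}\Big).\tag{8}$$
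By Bernoulli's inequality, the coefficient of $\bar u^k$ is at least $1-\mu\gamma_k\ge\frac12$, and $q_k^T\ge\frac78$.

For (a), equation (8) gives
$$\mathbb E(\bar u^{k+1})^2\ge(1-2\mu\gamma_k)\,\mathbb E(\bar u^k)^2+2\mu\gamma_k\cdot\frac{\gamma_k\sigma^2}{4\mu nT}.$$
The right side is a convex combination and $\gamma_k$ is non-increasing, so (a) follows by induction.

For (b), put
$$y_k=-\mathbb E\bar u^k,\qquad a_{k,t}=\frac1n\mathbb E\|u^{k,t}\|_1,\qquad a_k=\frac1T\sum_{t<T}a_{k,t}.$$
By (8) and induction, $y_k\ge0$ and
$$y_{k+1}\ge(1-\mu\gamma_k)y_k+\tfrac14\mu\gamma_ka_k.\tag{9}$$

*Step 1: $a_{k,0}\le5a_k$.* Define
$$\hat u^t=u^{k,t}+\frac{\beta_k}T\sum_{t'<t}h'(u^{k,t'}),$$
with $h'$ applied entrywise. Since $\frac32\mu\beta_k\le\frac3{16}$, we have $\frac1{nT}\sum_t\mathbb E\|\hat u^t\|_1\le\frac{19}{16}a_k$.

By (3), $\mathbb E[\hat u^t\mid\mathcal F_k]$ is affine in $t$ and equals $u^{k,0}$ at $t=0$. The weights $c_t=(4T-2-6t)/(T+1)$ satisfy
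$$|c_t|\le4,\qquad\sum_{t<T}c_t=T,\qquad\sum_{t<T}tc_t=0.$$
Hence $u^{k,0}=\frac1T\sum_tc_t\,\mathbb E[\hat u^t\mid\mathcal F_k]$, and Jensen's inequality proves the claim.

*Step 2: noise forces the agents apart.* Let $k\ge M+1$ and $\kappa_m=1+m\|Q_m\|_\infty$. By Lemma 1, $u^{k,0}(I-J)=D+N+R$, where
$$N=\sum_{m\le M}\mathcal R^k_m[\xi],\qquad R=\sum_{m\le M}\mathcal R^k_m[h'(u)],$$
and $D$ collects the lags $m>M$.

The vector $D$ is $\mathcal F_{k-M}$-measurable. Given $\mathcal F_{k-M}$, each entry of $N$ is a linear form in independent signs, and in particular is symmetric. Proposition 1(1) and Lemma 2(b) therefore give
$$\tfrac1n\mathbb E\|D+N\|_1\ge\tfrac1n\mathbb E\|N\|_1\ge\tfrac14\gamma_{k-1}\sigma\rho_M.$$

To bound $R$, let $s=k-m$. On $\{\tau_k=m\}$ the agents agree at the start of round $s$, so $h'(u^{s,0})P_m=0$. Using $\Gamma_{s,k}\le m\gamma_s$, $\|P_m\|_\infty\le2$ and Step 1,
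$$\tfrac1n\mathbb E\|\mathcal R^k_m[h'(u)]\|_1\le\tfrac32\mu\gamma_s\big(m\|Q_m\|_\infty a_{s,0}+2a_s\big)\le8\mu\kappa_m\gamma_sa_s.$$
Also $\frac1n\mathbb E\|u^{k,0}(I-J)\|_1\le2a_{k,0}\le10a_k$. Combining the three bounds,
$$\gamma_{k-1}\sigma\rho_M\le40\Big(a_k+\mu\sum_{m=1}^M\kappa_m\gamma_{k-m}a_{k-m}\Big).\tag{10}$$

*Step 3: disagreement accumulates into bias.* We claim that if $\mu M\gamma_{j_0}\le\frac12$, then for all $k>j_0$,
$$y_k\gtrsim\min\Big\{y_{j_0},\ \frac{\sigma\rho_M}{\mu\Lambda_M},\ \gamma_{k-1}\sigma\rho_M\Big\}.\tag{11}$$
Call $\mu\sum_s\gamma_s$ the *mass* of a set of rounds. Recall that $1-x\ge e^{-2x}$ on $[0,\frac12]$. If $[j_0,k)$ has mass at most $2$, then (9) gives $y_k\ge e^{-4}y_{j_0}$.

Otherwise, let $j$ be the largest index such that $[j,k)$ has mass at least $1$. The $M+1$ rounds starting at $j_0$ have mass at most $1$, so $j\ge j_0+M+1$. The interval $[j-M,k)$ has mass at most $2$. Hence (9) gives
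$$y_k\ge\tfrac14e^{-4}\mu\Sigma,\qquad\Sigma=\sum_{s=j-M}^{k-1}\gamma_sa_s.$$
Multiply (10) at index $s$ by $w_s=\min\{\gamma_s,1/(\mu\Lambda_M)\}$ and sum over $j\le s<k$. The right side is at most $80\Sigma$, because $\sum_{m\le M}\kappa_m=\Lambda_M$. The left side is at least $\sigma\rho_Mw_{k-1}/\mu$. This proves (11).

*Step 4: conclusion.* First apply (11) with $M=1$ and $j_0=0$. Since $\Lambda_1\le3$ and $\mu\gamma_{k-1}\le\frac12$, it gives $y_k\gtrsim\min\{y_0,\gamma_{k-1}\sigma\rho_1\}$ for all $k\ge1$.

Now fix $M$, and let $j_0\le\infty$ be the first index with $\mu M\gamma_{j_0}\le\frac12$. For $1\le k\le j_0$ we have $\gamma_{k-1}>1/(2\mu\Lambda_M)$. Thus $y_k\gtrsim\min\{y_0,\sigma\rho_1/(\mu\Lambda_M)\}$ for all $k\le j_0$. For $k>j_0$, apply (11) again and use $\rho_M\ge\rho_1$. ∎

### B.2 Small steps make slow progress

For a large absolute constant $c_1$, set
$$\gamma^*=\frac{c_1}L\min\Big\{\frac{nT\epsilon^2}{\sigma^2},\ \frac{\epsilon}{\sigma\rho_M}\Big\}.$$
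Take $\theta=0$ if the first entry attains the minimum, and $\theta=\frac12$ otherwise. Let $k_0\le\infty$ be the first index with $\gamma_{k_0}<\gamma^*$. Lemma 3, the choice of starting point and the hypothesis on $\epsilon$ give
$$\mathbb E\,h'(\bar u^k)^2>\epsilon^2\qquad\text{for all }k\le k_0.$$

Let $\bar v=\Delta/(4\epsilon)$, and define $\phi$ by
$$\phi'(v)=-\max\big\{0,\ \min\{Lv,\ 2\epsilon,\ L(\bar v-v)\}\big\}.$$
Then $\phi$ is $L$-smooth and $\sup\phi-\inf\phi\le\Delta/2$. So Assumption 2 holds, with $\zeta=0$, for every starting value $v^0$. If $k_0=\infty$, take $v^0=2\epsilon/L$, and the proof is complete.

Suppose that $k_0<\infty$. All agents share the same deterministic value $v^k$, and the second row of $C^k$ vanishes. Hence
$$v^k\le v^{k+1}\le v^k+2\epsilon\gamma_k.$$
The map $v^0\mapsto v^{k_0}$ is continuous, fixes $0$, and sends $2\epsilon/L$ to a value at least $2\epsilon/L$. We can therefore choose $v^0$ with $v^{k_0}=2\epsilon/L$.

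For $c$ small we have $4\epsilon/L\le\bar v/2$. It follows that $v^k\in[2\epsilon/L,\ \bar v-2\epsilon/L]$, and hence $|\phi'(v^k)|=2\epsilon$, whenever
$$0\le k-k_0\le\frac{\Delta}{16\epsilon^2\gamma^*}.$$
Thus $\mathbb E\|\nabla f(\bar x^k)\|^2>\epsilon^2$ for all $k\le\Delta/(16\epsilon^2\gamma^*)$, which is the stated bound. For constant $\gamma_k$ we have $k_0\in\{0,\infty\}$, and $v^0=2\epsilon/L$ in both cases. ∎

## C Proof of Theorem 2

For a random sequence of $d\times n$ matrices, define the norm
$$[U]=\Big(\frac1{nK}\sum_{k<K}\mathbb E\|U^k\|_F^2\Big)^{1/2}.$$
For a family $U^{k,t}$, take the maximum over $t<T$. For vectors and scalars, omit the factor $1/n$. By Minkowski's inequality, convolution in $k$ with a scalar sequence multiplies this norm by at most the $\ell_1$ norm of that sequence.

Put $\hat\rho=\hat\rho_M$ and
$$\nu=\frac\sigma{\sqrt{nT}},\qquad\vartheta=L\gamma(\chi+M),\qquad B=L\gamma\sigma r_0,\qquad\mathcal E^2=\frac\Delta{\gamma K}+L\gamma\nu^2+L^2\gamma^2\sigma^2\hat\rho^2.$$
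The step-size condition says that $\vartheta\le c\hat\rho^2/r_0^2$. Using also $\zeta^2\le L\Delta$ and $L\gamma/\lambda_p\le\vartheta$, for $c\le\frac12$ we obtain
$$\vartheta\le2c,\qquad\sqrt\vartheta\,B\le\mathcal E,\qquad L\gamma\zeta\lambda_p^{-3/2}K^{-1/2}\le\mathcal E.\tag{12}$$
The hidden constants below do not depend on $c$.

We use two independence facts. The matrices $X^{s,t}$, $G^{s,t}$ and $C^s$ are independent of the coins of rounds $s,s+1,\dots$. The means $\bar x^0,\dots,\bar x^s$ are independent of the coins of rounds $s-1,s,\dots$, because mixing preserves the mean.

### C.1 The average iterate

Let $g^k=\nabla f(\bar x^k)$, $D^{k,t}=X^{k,t}-\bar x^k\mathbf 1^\top$ and $S=[g]+L[D]$. Averaging (3) gives
$$\bar x^{k+1}=\bar x^k-\gamma(g^k+\delta^k+\bar\xi^k),\qquad\|\delta^k\|\le\frac L{nT}\sum_{i,t}\|D^{k,t}e_i\|.\tag{13}$$
Here the $\bar\xi^k$ are martingale differences with second moment at most $\nu^2$, and $[\delta]\le L[D]$.

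Define a slowly moving reference point by $\hat x^0=x^0$ and $\hat x^{k+1}=\hat x^k+\lambda_p(\bar x^k-\hat x^k)$. Let $w=[\bar x-\hat x]$. Since
$$\bar x^k-\hat x^k=-\gamma\sum_{j<k}(1-\lambda_p)^{k-1-j}(g^j+\delta^j+\bar\xi^j),$$
we have
$$Lw\le\frac{L\gamma S}{\lambda_p}+\frac{L\gamma\nu}{\sqrt{\lambda_p}}\le\vartheta S+\mathcal E.\tag{14}$$

### C.2 The consensus error is close to the noise response

Let $H^k=\nabla F(\hat x^k\mathbf 1^\top)$, and decompose $G^{k,t}=H^k+E^{k,t}+\Xi^{k,t}$. Then
$$[E]\le L([D]+w),\qquad\|H^{k+1}-H^k\|_F\le\sqrt n\,L\lambda_p\|\bar x^k-\hat x^k\|.$$
Write $C_U$ for the first expression in (7) with $U$ in place of $G$.

*Response to $H$.* The matrix $Y_H^k=C_H^k+H^k$ satisfies $Y_H^0=H^0$ and $Y_H^{k+1}=(Y_H^k+H^{k+1}-H^k)W_k$. With $\dot H^s=H^{s+1}-H^s$, it follows that
$$Y_H^k(I-J)=H^0P_k1\{\tau_k\ge k\}+\sum_{m=1}^k\dot H^{k-m}P_m1\{\tau_k\ge m\},$$
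$$\mathcal R^k[H]=-\gamma kH^0P_k1\{\tau_k\ge k\}-\gamma\sum_{m=1}^k(m-1)\dot H^{k-m}P_m1\{\tau_k\ge m\}.$$
By independence, the factor $P_m1\{\tau_k\ge m\}$ reduces the root mean square by at least $(1-\lambda_p)^{m/2}$. Also $\|H^0P_k\|_F\le\sqrt n\,\zeta\lambda^k$ and $Y_H^kJ=\nabla f(\hat x^k)\mathbf 1^\top$. Therefore
$$[Y_H]\lesssim[g]+Lw+\frac\zeta{\sqrt{\lambda_pK}},\qquad[\mathcal R[H]]\lesssim\frac{\gamma Lw}{\lambda_p}+\frac{\gamma\zeta}{\lambda_p^{3/2}\sqrt K}.$$

*Response to $E$.* By independence and Proposition 1(3), the terms of $\mathcal R[E]$ that contain $Q_m$ or $\tilde E$ have total norm at most
$$\gamma[E]\sum_{m\ge1}(1-p)^{m/2}\big(m\|Q_m\|+\|P_m\|\big)\lesssim\gamma\chi[E].$$

The remaining terms live on the disjoint events $\{\tau_k=m\}$. On such an event the agents agree at the start of round $s=k-m$, so $\|E^{s,0}\|_F\le\sqrt nL\|\bar x^s-\hat x^s\|$. This bound is independent of the event. Hence these terms have total squared norm at most
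$$\gamma^2L^2w^2\sum_mp\,m^2(1-\lambda_p)^m\lesssim\frac{\gamma^2L^2w^2}{\lambda_p^2},$$
where we used $p\le\lambda_p$.

*Local drift.* By (3), $[D-X(I-J)]\le\beta[C+G]$. We have $C+G=Y_H+C_U+U$ with $U=E+\Xi$. Using (7), $(W_{s-1}-I)J=0$ and independence, we get $[C_U]\lesssim[U]/\lambda_p$. The condition on $\beta$ then gives
$$[D-X(I-J)]\lesssim\gamma\big(S+Lw+\zeta/\sqrt K+\sigma\hat\rho\big).$$

*Combining the bounds.* Let $N^k=\mathcal R^k[\Xi]$ and $R^{k,t}=D^{k,t}-N^k$. Lemma 1, the three estimates above, (12) and (14) give
$$L[R]\lesssim\vartheta S+\mathcal E.$$
Lemma 2(a) gives $L[N]\lesssim B$. Since $S\le[g]+L[N]+L[R]$ and $S$ is finite, for small $c$ we get $S\lesssim[g]+B+\mathcal E$. By (12),
$$\sqrt\vartheta\,S+L[R]\lesssim\sqrt\vartheta\,[g]+\mathcal E.\tag{15}$$

### C.3 Bounding the bias through its first moment

Split $N^k=N^k_{\le M}+N^k_{>M}$ according to the lag, and let $\pi^k=\frac1n\sum_i\|N^k_{\le M}e_i\|$. Lemma 2(a) gives $L[\pi]\lesssim B$ and $[N_{>M}]\lesssim\gamma\sigma r_M$. By (13) and (15),
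$$\|\delta^k\|\le L\pi^k+\varphi^k,\qquad\text{where}\quad[\varphi]\le L[R]+L[N_{>M}]\lesssim\sqrt\vartheta\,[g]+\mathcal E.$$

To separate $g^k$ from $\pi^k$ we condition on an earlier iterate, as is customary for Markovian noise [SY19]. Let $k'=\max\{k-M,0\}$ and $\check g^k=g^{k'}$. By Lemma 2(a),
$$\mathbb E[\pi^k\mid\mathcal F_{k'}]\le\frac{\gamma\sigma}n\sum_i\Big(\sum_{m\le M}\hat\alpha_{i,m}^2\Big)^{1/2}.$$
The right side depends only on the coins of rounds $k-M-1,\dots,k-1$, so it is independent of $\check g^k$. Its mean is at most $\sqrt6\,\gamma\sigma\rho\le\sqrt6\,\gamma\sigma\hat\rho$. Moreover, (13) gives
$$[g-\check g]\le L\gamma\big(MS+\sqrt M\,\nu\big)\le\sqrt\vartheta\big(\sqrt\vartheta\,S+\mathcal E\big).$$

Now use $\|g^k\|\le\|\check g^k\|+\|g^k-\check g^k\|$, the bound $L\gamma\sigma\hat\rho\le\sqrt2B$, and the Cauchy–Schwarz inequality:
$$\frac1K\sum_{k<K}\mathbb E\|g^k\|\|\delta^k\|\lesssim[g]\,L\gamma\sigma\hat\rho+[g-\check g]\,B+[g][\varphi]\lesssim\sqrt\vartheta\,[g]^2+[g]\mathcal E+\mathcal E^2.\tag{16}$$
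The last step uses (12) and (15).

### C.4 Descent

Apply $L$-smoothness to (13), use $\mathbb E\langle g^k,\bar\xi^k\rangle=0$, and sum over $k<K$:
$$[g]^2\le\frac\Delta{\gamma K}+\frac1K\sum_{k<K}\mathbb E\|g^k\|\|\delta^k\|+\frac32L\gamma\,(S^2+\nu^2).$$
Since $L\gamma\le\vartheta$, (15) and (16) give $[g]^2\lesssim\sqrt\vartheta\,[g]^2+[g]\mathcal E+\mathcal E^2$. For small $c$ this implies $[g]\lesssim\mathcal E$, which is (4).

To obtain (5), take
$$\gamma=\frac{c'}L\min\Big\{\frac1{A_M},\ \frac{nT\epsilon^2}{\sigma^2},\ \frac\epsilon{\sigma\hat\rho_M}\Big\}$$
and let $K$ be a large constant multiple of $\Delta/(\gamma\epsilon^2)$. The schedule is admissible because $A_M\ge\frac12$. ∎

## D Proofs of the Corollaries

### D.1 Proof of Corollary 1

We first check that $\rho_1>0$. If $p>0$, then $\Pr(\tau=1)>0$ and $P_1\ne0$. If $p=0$, then $0<\|P_1\|<1$, so $Q_1=(I-P_1)P_1\ne0$.

By (6) there is an $M\ge1$, depending only on $W$ and $p$, with $r_M\le\rho_1$. For this $M$,
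$$\rho_M\le\rho\le\hat\rho_M\le2\rho_M.$$
Take $\epsilon_0=\min\{c,\ c\rho_1/\Lambda_M,\ \rho/A_M\}$. Then Theorem 1 applies, and the last term of (5) is at most the second. Finally, $T\asymp T_o$. ∎

### D.2 Proof of Corollary 2

The general upper bound follows from $\rho\le r_0$ and (6). For PSD matrices, Proposition 1(3) gives
$$\rho\le\sum_{m\ge1}p(1-p)^mm\lambda^m+\Big(\sum_{m\ge1}(1-p)^m\lambda^m\Big)^{1/2}\lesssim\frac p{\lambda_p^2}+\lambda_p^{-1/2}.$$

For the lower bounds, let $m_0=\lfloor1/(2\lambda_p)\rfloor$. For $m\le m_0+1$, both $(1-p)^m$ and $\lambda^{2m}$ are at least $(1-\lambda_p)^m\ge\frac14$. Both matrices below satisfy $\|W-J\|=\lambda$.

Take $W=(1-\lambda)J+\lambda\Pi$, where $\Pi$ swaps the agents in pairs. The component $(e_i-\Pi e_i)/2$ of $e_i$ has norm $1/\sqrt2$ and eigenvalue $-\lambda$. Hence $\|Q_me_i\|\ge\lambda^m/\sqrt2$, and the event $\{\tau>m_0\}$ gives $\rho\gtrsim m_0^{3/2}\asymp\lambda_p^{-3/2}$.

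Now take the PSD matrix $W=(1-\lambda)J+\lambda I$. Here $\|P_me_i\|\ge\lambda^m/\sqrt2$ and $Q_m=(1-\lambda)P_m$. The events $\{\tau=m\}$ with $m\le m_0$, together with $\{\tau>m_0\}$, give
$$\rho\gtrsim p\lambda_p^{-2}+\lambda_w\lambda_p^{-3/2}.$$
At least one of $p$ and $\lambda_w$ is at least $\lambda_p/2$, so this sum is also $\gtrsim\lambda_p^{-1/2}$. ∎

### D.3 Proof of Corollary 3

*Spectral estimates.* The nontrivial eigenvalues of $W$ are $\omega_j=\cos^2(\pi j/2n)$ for $1\le j<n$. They satisfy
$$j^2/n^2\le1-\omega_j\le\pi^2j^2/(4n^2).$$
The corresponding unit eigenvectors have entries $\sqrt{2/n}\cos\big(\pi j(i-\frac12)/n\big)$.

Fix $\tau$ and $M\le\infty$. The bound $\sqrt{2/n}$ on these entries shows that $V_i=\sum_{m\le M}\alpha_{i,m}^2$ is at most twice its average $\bar V$ over $i$. Hence $\frac1n\sum_i\sqrt{V_i}\asymp\sqrt{\bar V}$.

It remains to estimate
$$\frac1n\|P_m\|_F^2=\frac1n\sum_j\omega_j^{2m},\qquad\frac{m^2}n\|Q_m\|_F^2=\frac1n\sum_jm^2(1-\omega_j)^2\omega_j^{2m}.$$
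Both are at most $\frac1n\sum_{j\ge1}e^{-mj^2/n^2}\lesssim m^{-1/2}e^{-m/(2n^2)}$. For $m\le n^2$, both are $\gtrsim m^{-1/2}$. To see this, keep the indices $j\le\max\{1,n/(2\sqrt m)\}$, for which $\omega_j^{2m}\gtrsim1$.

*Upper bound on $\rho$.* For $M=\infty$ these estimates give
$$\bar V\lesssim\tau^{3/2}e^{-\tau/(2n^2)}+\min\{\sqrt\tau,n\},$$
where the first term is zero if $\tau=\infty$. If $p\ge n^{-2}$, then $\rho\lesssim\mathbb E\tau^{3/4}\le p^{-3/4}$. If $p\le n^{-2}$, then
$$\rho\lesssim p\sum_mm^{3/4}e^{-m/(4n^2)}+\sqrt n\lesssim pn^{7/2}+\sqrt n.$$
At $p=0$ the same estimate gives $r_0\lesssim\sqrt n$.

*Lower bound on $\rho$.* Let $1\le M\le\min\{1/p,n^2\}$. Then $(1-p)^{M+1}\ge\frac18$. The events $\{\tau=m\}$ with $m\le M$, together with $\{\tau>M\}$, give
$$\rho_M\gtrsim pM^{7/4}+M^{1/4}.$$
In particular $\rho_1\gtrsim1$. For $M=\lfloor\min\{1/p,n^2\}\rfloor$ this matches the upper bound, so $\rho_M\asymp\rho$ and the formula for $\rho$ follows.

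*Bound on $\Lambda_M$.* The walk $W$ is the lazy walk on $\mathbb Z$ folded by the reflections in $\frac12$ and $n+\frac12$. Folding does not increase $\ell_1$ norms. Thus $\|Q_m\|_\infty$ is at most the $\ell_1$ norm of the coefficients of the polynomial
$$\frac14\Big[(1-t)\Big(\frac{1+t}2\Big)^m\Big]^2.$$
By unimodality of the binomial coefficients, the polynomial in brackets has $\ell_1$ norm $2\cdot2^{-m}\binom m{\lfloor m/2\rfloor}\le2/\sqrt m$. Hence $m\|Q_m\|_\infty\le1$ and $\Lambda_M\le2M$.

*The comparison.* Under the stated conditions, Theorem 1 applies with $M=\lfloor\min\{1/p,n^2\}\rfloor$ and gives $K^\star(p)\gtrsim\rho L\Delta\sigma/\epsilon^3$.

At $p=0$ the matrix $W$ is PSD with $\chi\asymp n^2$. So (5) with $M=0$ gives
$$K^\star(0)\lesssim\frac{L\Delta}{\epsilon^2}\Big(\frac{\sigma^2}{nT\epsilon^2}+\frac{\sigma\sqrt n}\epsilon+n^2\Big)\lesssim\sqrt n\,\frac{L\Delta\sigma}{\epsilon^3},$$
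where the last step uses $n^{3/2}\le\sigma/\epsilon\le Tn^{3/2}$. ∎
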